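# Reweighted ℓ₁ for non-convex TV impulse noise removal with arbitrarily slowly growing inner loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteratively reweighted $\ell_1$ algorithm for non-convex first- and second-order total variation with $\ell_1$ fidelity and a box constraint, when each subproblem receives only finitely many warm-started steps of linearized ADMM. The difference operators are assumed to vanish on constant images, and the ADMM parameters need only satisfy the usual condition for convex problems. We find a finite, problem-dependent $m_0$ such that every accumulation point is stationary if the inner loops eventually have at least $m_0$ steps. No nonvanishing assumption, large penalty or accuracy test is needed. If, in addition, the loop lengths are subpolynomial in the iteration number, the whole sequence converges. An example shows that $m_0$ cannot be a universal constant. Hence a nondecreasing schedule of loop lengths works for all problems, admissible parameters and starting values if and only if it tends to infinity.

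## 1. Introduction

Impulse noise destroys some pixels of an image and leaves the others intact, which makes an $\ell_1$ fidelity term appropriate [12]. Jung, Jeong and Yun [9] combined this term with non-convex powers of the gradient and the Hessian. They minimize the resulting NCTV$\ell_1$ functional by an iteratively reweighted $\ell_1$ algorithm (IR$\ell_1$), with a linearized ADMM (LADMM) for the convex subproblems.

Their main result [9, Theorem 3.1] says that an accumulation point of IR$\ell_1$ is stationary if its gradient and its Hessian vanish at no pixel. This excludes the flat and affine regions that the model is designed to produce. The theorem also assumes exact solutions of the subproblems, while the experiments in [9] use at most 20 LADMM steps for each.

Convergence of the whole sequence is known for related methods. Ochs, Dosovitskiy, Brox and Pock [13] prove it for exactly solved, strongly convex subproblems and a smooth concave part. Support shrinking methods [18, 16, 10] handle non-Lipschitz penalties with $\ell_1$ fidelity. They add a proximal term and a constraint on the zero pattern, and they require exact or controlled inner solutions. Merino, Riera and Villacís [11] stop a warm-started primal-dual loop by a duality gap test. They obtain criticality of the limit points for a smoothed penalty with quadratic fidelity.

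Less is known when the inner work is prescribed in advance. For convex problems, see Chen and Loris [6]. Sun, Jiang, Cheng and Zhu [14] reweight after every ADMM step, but need fixed smoothing, a differentiable fidelity, a range condition and a large penalty. The non-convex primal-dual method of Atenas and Solodov [1] lets a parameter tend to infinity.

We keep the model and the iteration of [9], allow any admissible LADMM parameters, and ask how many warm-started inner steps are needed. Theorem 3.1 shows that a finite number $m_0$ suffices for stationarity, without the nonvanishing assumption. The number depends on the problem, the parameters and the initial multipliers. It need not be known, since any schedule tending to infinity eventually exceeds it. For example, $\lceil\log(k+2)\rceil$ steps in the $k$th loop always give convergence of the whole sequence. Theorem 4.1 shows that every bounded schedule fails for some problem, parameters and starting values.

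The proof rests on two estimates. First, the multipliers stay bounded although the weights tend to infinity (Lemma 3.2); the statement resembles the perceptron cycling theorem [3]. Second, a sufficiently long inner loop gives descent with an error quadratic in its initial residual, without strong convexity (Lemma 3.6). We use the standard estimates for convex splitting methods [5, 7] and the Łojasiewicz argument of [2, 4]. Hoffman's bound [8] was used for non-convex primal-dual methods by Zhang and Luo [17]. Identification of zeros through large weights appears, for separable penalties, in [15].

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. We write $P_U$, $N_U$ and $\iota_U$ for the projection, normal cone and indicator function of $U$. Also, $\operatorname{shrink}(p,w)=\max\{\|p\|-w,0\}\,p/\|p\|$, with value $0$ at $p=0$.

## 2. NCTVℓ₁ model and its stationary points

Let $U=[0,L]^n$ with $0<L<\infty$, and let $0<q_1,q_2<1$ and $c_1,c_2\ge0$. We consider

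$$\min_{u\in U}\ c_1\sum_{j}\|(\nabla u)_j\|^{q_1}+c_2\sum_j\|(\nabla^2u)_j\|^{q_2}+\|Au-b\|_1. \tag{1}$$

The model of [9] has $A=I$; any matrix $A$, such as a blur, is allowed here. We assume that $\nabla$ and $\nabla^2$ vanish on constant images, as they do under Neumann or periodic boundary conditions. A term with coefficient zero is omitted everywhere.

LADMM has penalties $\beta,\gamma,\delta>0$ and a linearization parameter $\rho$. We call them *admissible* if

$$\rho I\succ\beta\nabla^T\nabla+\gamma(\nabla^2)^T\nabla^2+\delta A^TA. \tag{2}$$

It is convenient to absorb them into the operators. Put

$$K=\rho^{-1/2}\big(\sqrt\beta\,\nabla;\ \sqrt\gamma\,\nabla^2;\ \sqrt\delta A\big),\qquad a=\big(0;\ 0;\ \sqrt{\delta/\rho}\;b\big).$$

Then (2) says that $\kappa:=\|K\|<1$. Split $K$ into blocks $K_i$. The blocks $i\in\mathcal I$ are the gradients and Hessians at single pixels, and the blocks $i\in\mathcal D$ are the scalar data rows. For a set $Z$ of blocks, $K_Z$ and $y_Z$ denote the corresponding parts of $K$ and of a vector $y$. After division by $\rho$, the objective is

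$$F(u)=\sum_{i\in\mathcal I}\phi_i(\|K_iu\|)+\omega\sum_{i\in\mathcal D}|K_iu-a_i|,\qquad \omega=(\rho\delta)^{-1/2}. \tag{3}$$

Here $\phi_i(t)=(c_1/\rho)(t/\sigma_i)^{q_1}$ with $\sigma_i=\sqrt{\beta/\rho}$ for gradient blocks. For Hessian blocks, replace $c_1,q_1,\beta$ by $c_2,q_2,\gamma$.

A vector $p$ is a *regular subgradient* of $F+\iota_U$ at $x\in U$ if $F(u)\ge F(x)+\langle p,u-x\rangle-o(\|u-x\|)$ for $u\in U$. We call $x$ *stationary* if this holds with $p=0$. Where no gradient or Hessian vanishes, this is the notion used in [9].

**Lemma 2.1.** *Let $x\in U$ and $g\in N_U(x)$. Suppose that $s_i\in\omega\,\partial|\cdot|(K_ix-a_i)$ for $i\in\mathcal D$, and that $s_i=\phi_i'(\|K_ix\|)K_ix/\|K_ix\|$ for each $i\in\mathcal I$ with $K_ix\ne0$. Then $K^Ts+g$ is a regular subgradient of $F+\iota_U$ at $x$, whatever the other blocks of $s$ are.*

*Proof.* If $i\in\mathcal I$ and $K_ix=0$, then $\phi_i(\|K_iu\|)\ge\langle s_i,K_iu\rangle$ near $x$, because the exponent is less than one. The other terms are convex or differentiable at $x$. Add the resulting inequalities and use $\langle g,u-x\rangle\le0$. ∎

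## 3. Iteratively reweighted ℓ₁ algorithm with truncated inner loops

The subproblem of IR$\ell_1$ is to minimize $\sum_iw_i\|K_iu-a_i\|$ over $U$. The weights are the slopes of the tangent majorant in the proof of [9, Theorem 3.1]. We replace this minimization by $m_k\ge1$ steps of LADMM.

**Algorithm 1.** Choose $u^{(0)}\in U$, multipliers $\mu^{(0)}$, $\eta^{(0)}>0$ and $\nu\in(0,1)$. For $k=0,1,\dots$:

1. Set $t_i^{(k)}=\|K_iu^{(k)}\|+\sigma_i\eta^{(k)}$ and $w_i^{(k)}=\phi_i'(t_i^{(k)})$ for $i\in\mathcal I$. Set $w_i^{(k)}=\omega$ for $i\in\mathcal D$.
2. Starting from $(u^{(k)},\mu^{(k)})$, apply $m_k$ times the following map $(u^-,\mu^-)\mapsto(u,\mu)$ with $w=w^{(k)}$, and call the result $(u^{(k+1)},\mu^{(k+1)})$:
$$\begin{aligned}y_i&=\operatorname{shrink}(K_iu^--a_i+\mu_i^-,\,w_i),& s&=Ku^--a+\mu^--y,\\ u&=P_U(u^--K^Ts),& \mu&=\mu^-+Ku-a-y.\end{aligned} \tag{4}$$
3. Set $\eta^{(k+1)}=\nu\eta^{(k)}$.

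The map (4) is the LADMM step of [9] in scaled variables. The multipliers there are the three parts of $\mu$ multiplied by $\sqrt{\rho\beta}$, $\sqrt{\rho\gamma}$ and $\sqrt{\rho\delta}$. We refer to Step 2 as *loop $k$*.

**Theorem 3.1.** *Assume (2). There is an integer $m_0$, depending only on problem (1), on $\beta,\gamma,\delta,\rho$ and on $\mu^{(0)}$, such that the following hold whenever $m_k\ge m_0$ for all large $k$.*

*(a) Every accumulation point of $\{u^{(k)}\}$ is a stationary point of (1). The sequences $\{F(u^{(k)})\}$ and $\{K_{\mathcal I}u^{(k)}\}$ converge. For $i\in\mathcal I$, the limit of $K_iu^{(k)}$ is zero if and only if $y_i=0$ in all but finitely many inner steps.*

*(b) If also $\log m_k=o(\log k)$, then the sequence of all inner iterates $(u,\mu)$ has finite length. In particular, $u^{(k)}$ converges to a stationary point $u^*$, and $\|u^{(k)}-u^*\|=O(k^{-\alpha})$ for some $\alpha>0$.*

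Thus (a) holds for every problem if $m_k\to\infty$, however slowly. Both parts hold for $m_k=\lceil\log(k+2)\rceil$ and for every constant $m_k=m\ge m_0$.

We prepare the proof with five lemmas. Unless stated otherwise, $C$ denotes a positive constant with the same dependence as $m_0$, and it may change from line to line. Let $D_U$ be the diameter of $U$. For a step (4), put

$$d=u-u^-,\qquad e=\mu-\mu^-,\qquad r=(\|d\|^2+\|e\|^2)^{1/2},\qquad g=-d-K^Ts.$$

We call $r$ the residual. The definition of the step gives

$$e=Ku-a-y,\qquad s=\mu-Kd,\qquad g\in N_U(u),\qquad s_i\in w_i\,\partial\|\cdot\|(y_i). \tag{5}$$

Let $\mathcal L(u,s)=\langle s,Ku-a\rangle$. If $\bar u\in U$ and $\|\bar s_i\|\le w_i$ for all $i$, then by (5),

$$\langle g,u-\bar u\rangle+\langle s-\bar s,y\rangle=-\langle d,u-\bar u\rangle-\langle e,\mu-\bar s\rangle+\langle Kd,e\rangle+\mathcal L(\bar u,s)-\mathcal L(u,\bar s).$$

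Both terms on the left are nonnegative, and $2\langle Kd,e\rangle\le\kappa r^2$. Hence

$$\begin{aligned}&\|u-\bar u\|^2+\|\mu-\bar s\|^2+(1-\kappa)r^2+2\langle g,u-\bar u\rangle\\&\qquad\le\|u^--\bar u\|^2+\|\mu^--\bar s\|^2+2\mathcal L(\bar u,s)-2\mathcal L(u,\bar s).\end{aligned} \tag{6}$$

**Lemma 3.2.** *There is a constant $B$ such that $\|\mu\|\le B$ and $\|s\|\le B$ in every step. It does not depend on the positive weights $w_i$, $i\in\mathcal I$, which may change arbitrarily between steps.*

*Proof.* Since $\|s-\mu\|\le D_U$ and $|s_i|\le\omega$ on $\mathcal D$, it suffices to bound $\mu_{\mathcal I}$. For $Z\subseteq\mathcal I$, let $\Pi_Z$ be the orthogonal projector onto

$$\mathcal N_Z=\{p=(p_i)_{i\in\mathcal I}:\ K_{\mathcal I}^Tp=0,\ p_i=0\text{ for }i\notin Z\}.$$

Apply (6) with $\bar s=0$ and with $\bar u$ the center of $U$. This image is constant, so $\mathcal L(\bar u,s)\le C$. Also $2\langle g,u-\bar u\rangle=L\|g\|_1$. Therefore

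$$\|\mu_{\mathcal I}\|^2\le\|\mu_{\mathcal I}^-\|^2+C-L\|g\|.$$

By (5), $\|\mu_{\mathcal I}-\Pi_{\mathcal I}\mu_{\mathcal I}\|\le C\|K_{\mathcal I}^T\mu_{\mathcal I}\|\le C(\|g\|+1)$. Thus there is $R>0$ such that

$$\|\mu_{\mathcal I}-\Pi_{\mathcal I}\mu_{\mathcal I}\|^2\ge R\quad\Longrightarrow\quad\|\mu_{\mathcal I}\|\le\|\mu_{\mathcal I}^-\|. \tag{7}$$

By linear algebra, there is $H_0$ such that $\operatorname{dist}(p,\mathcal N_{Z\setminus\{i\}})\le H_0\|p_i\|$ for all $Z$, $i\in Z$ and $p\in\mathcal N_Z$. Set $R_{|\mathcal I|}=R$ and $R_{j-1}=R_j+H_0^2(\sqrt{R_j}+D_U)^2+1$, and define

$$\Psi(\mu)=\max\Big\{\|\mu_{\mathcal I}\|^2,\ \max_{Z\subseteq\mathcal I}\big(\|\Pi_Z\mu_{\mathcal I}\|^2+R_{|Z|}\big)\Big\}.$$

We claim that $\Psi(\mu)\le\Psi(\mu^-)$. If the first entry attains the maximum at $\mu$, this follows from (7).

Otherwise, let $Z$ attain it, and put $j=|Z|$ and $p=\Pi_Z\mu_{\mathcal I}$. Comparison with the first entry gives $\|\mu_{\mathcal I}-p\|^2\le R_j$, so $\|s_{\mathcal I}-p\|\le\sqrt{R_j}+D_U$. For $i\in Z$, we have

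$$\|\Pi_{Z\setminus\{i\}}\mu_{\mathcal I}\|^2\ge\|p\|^2-H_0^2\|p_i\|^2.$$

Comparison with $Z\setminus\{i\}$ therefore gives $\|p_i\|>\sqrt{R_j}+D_U$. Hence $\langle p_i,s_i\rangle>0$. Since $y_i$ is a nonnegative multiple of $s_i$, it follows that

$$\langle p,e_{\mathcal I}\rangle=\langle p,K_{\mathcal I}u-y_{\mathcal I}\rangle=-\langle p,y_{\mathcal I}\rangle\le0.$$

Thus $\|p\|^2\le\langle p,\mu_{\mathcal I}^-\rangle\le\|p\|\,\|\Pi_Z\mu^-_{\mathcal I}\|$, which proves the claim. Consequently $\|\mu_{\mathcal I}\|^2\le\|\mu^{(0)}\|^2+R_0$ in every step. ∎

For two consecutive steps, a superscript $-$ marks the earlier one, and $\Delta$ denotes the later value minus the earlier one. We write $r_-$ for the earlier residual and put $\chi^2=\|\Delta d\|^2+\|\Delta e\|^2$. Within a loop, a subscript $\ell$ marks the $\ell$th step, and $u_0$ is the starting image.

**Lemma 3.3.** *Any two consecutive steps satisfy*

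$$r^2+(1-\kappa)\chi^2+2\langle\Delta s,\Delta y\rangle\le r_-^2. \tag{8}$$

*Within a loop, $r_\ell$ is nonincreasing and $r_\ell\le C/\sqrt\ell$.*

*Proof.* Monotonicity of $N_U$ gives $0\le\langle\Delta g,d\rangle=-\langle\Delta d,d\rangle-\langle\Delta s,Kd\rangle$. By (5), $Kd=\Delta y+\Delta e$ and $\Delta s=e-K\Delta d$. Hence

$$\langle\Delta s,\Delta y\rangle+\langle\Delta d,d\rangle+\langle\Delta e,e\rangle-\langle K\Delta d,\Delta e\rangle\le0,$$

which yields (8). Within a loop, each $\langle\Delta s_i,\Delta y_i\rangle$ is nonnegative, so $r\le r_-$.

Let $(\bar u,\bar s)$ be a saddle point of $\mathcal L$ on the compact convex set $U\times\{s:\|s_i\|\le\min(w_i,B)\text{ for all }i\}$. By Lemma 3.2, this set contains every pair $(u_\ell,s_\ell)$. Summing (6) gives $\sum_\ell r_\ell^2\le C$, and so $\ell r_\ell^2\le C$. ∎

We can now identify the zero blocks. Fix $\theta\in(0,1]$ with $\phi_i'(\theta)>B$ for all $i\in\mathcal I$, and put $Z_k=\{i\in\mathcal I:t_i^{(k)}\le\theta\}$. If $i\in Z_k$, then $\|s_i\|<w_i^{(k)}$, so $y_i=0$ throughout loop $k$. By (5) and Lemma 3.3, $\|K_iu^{(k+1)}\|\le C/\sqrt{m_k}$.

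Take $m_0$ so large that $C/\sqrt{m_0}\le\theta/4$ here, and take $k$ so large that $m_k\ge m_0$ and all $\sigma_i\eta^{(k)}\le\theta/4$. Then $Z_k\subseteq Z_{k+1}$. Thus $Z_k$ is eventually a fixed set $Z$. With $S=\mathcal I\setminus Z$, all sufficiently late loops satisfy

$$y_Z=0\text{ in every step},\qquad\|K_iu^{(k)}\|\ge\tfrac34\theta\quad\text{and}\quad w_i^{(k)}\le C\quad(i\in S). \tag{9}$$

From now on we consider only these loops. There are finitely many possible sets $Z$, so all constants can be chosen independently of $Z$. Define

$$V=\{x\in U:K_Zx=0\},\qquad J_k(x)=\sum_{i\notin Z}w_i^{(k)}\|K_ix-a_i\|,\qquad \mathcal L_\ell=\mathcal L(u_\ell,s_\ell).$$

For $x\in V$, we have $\mathcal L(x,s_\ell)\le J_k(x)$ and $\langle g_\ell,u_\ell-x\rangle\ge0$. Hence every step of loop $k$ satisfies

$$\mathcal L_\ell\le J_k(x)+r_\ell\|u_\ell-x\|\qquad(x\in V). \tag{10}$$

**Lemma 3.4.** *There are $\varepsilon_*,H>0$ with the following property. If a step and a set $Z'\subseteq\mathcal I$ satisfy $\|e\|+\|y_{Z'}\|\le\varepsilon_*$, then there is $x\in U$ such that*

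$$K_{Z'}x=0,\qquad g\in N_U(x),\qquad s_i\in\omega\,\partial|\cdot|(K_ix-a_i)\quad(i\in\mathcal D),$$

*and $\|x-u\|\le H(\|e\|+\|y_{Z'}\|)$.*

*Proof.* Require $x$ to lie in the smallest face of $U$ containing $u$, and impose

$$K_{Z'}x=0,\qquad K_ix-a_i\in\{\lambda y_i:\lambda\ge0\}\quad(i\in\mathcal D).$$

Every solution has the three listed properties. The data blocks are scalar, so only finitely many linear systems arise in this way. By (5), $u$ violates its system by at most $\|e\|+\|y_{Z'}\|$.

For an inconsistent system, the violation has a positive minimum on the compact face. Choose $\varepsilon_*$ below all these minima. Hoffman's bound [8] states that the distance to the solution set of a consistent linear system is at most a constant times the violation. It gives $H$. ∎

The next lemma replaces the control of the multipliers that a differentiable fidelity would provide.

**Lemma 3.5.** *There are $\bar r,\Lambda>0$ such that two consecutive steps of one loop with $r_-\le\bar r$ satisfy*

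$$\Delta\mathcal L\le-\tfrac12r^2+\tfrac{\theta}{16}(r_--r). \tag{11}$$

*If moreover $\|K_iu^-\|\ge\theta/4$ for all $i\in S$, then*

$$\Delta\mathcal L\le-\tfrac12r^2+\Lambda(r_-^2-r^2). \tag{12}$$

*Proof.* If $r_-=0$, then $r=0$ and $\Delta\mathcal L=0$. Assume $r_->0$ and put $\Gamma=r_-^2-r^2$. Since $\langle g,d\rangle\ge0$ and $\langle\Delta s,y^-\rangle\le0$,

$$\Delta\mathcal L=\langle K^Ts,d\rangle+\langle\Delta s,y^-+e^-\rangle\le-\|d\|^2+\langle\Delta s,e^-\rangle.$$

From $\Delta s=e-K\Delta d$ we obtain

$$\|e\|^2\le\langle\Delta s,e\rangle+\chi r,\qquad\langle\Delta s,e^-\rangle\le\langle\Delta s,e\rangle+(r+\chi)\chi.$$

As $r\le r_-$ and $\chi\le2r_-$, it follows that

$$\Delta\mathcal L\le-r^2+2\langle\Delta s,e\rangle+4\chi r_-. \tag{13}$$

Suppose that $Z\subseteq Z'\subseteq\mathcal I$, $M\ge1$ and $\vartheta>0$ satisfy

$$\|y_i^-\|\le Mr_-\quad(i\in Z'),\qquad\|y_i^-\|\ge\vartheta\quad(i\in S':=\mathcal I\setminus Z').$$

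Suppose also that $(1+M\sqrt{|\mathcal I|})r_-\le\varepsilon_*$. Apply Lemma 3.4 to the *earlier* step. The resulting point $x$ satisfies $\|u-x\|\le CMr_-$. By (5),

$$\langle\Delta s,e\rangle=-\langle\Delta d,u-x\rangle-\langle\Delta g,u-x\rangle-\sum_i\langle\Delta s_i,\,y_i-(K_ix-a_i)\rangle.$$

Here $\langle\Delta g,u-x\rangle\ge0$, because $g^-\in N_U(x)$. The summands with $i\in Z'\cup\mathcal D$ are nonnegative, because $s_i^-\in w_i\partial\|\cdot\|(K_ix-a_i)$. Finally, $\|y-(Kx-a)\|\le\|u-x\|+r$. Hence

$$\langle\Delta s,e\rangle\le CMr_-(\chi+\|\Delta s_{S'}\|).$$

For $i\in S'$, we have $s_i^-=w_iy_i^-/\|y_i^-\|$ and $\|s_i\|\le w_i$, so

$$\langle\Delta s_i,\Delta y_i\rangle\ge-\langle\Delta s_i,y_i^-\rangle\ge\frac{\|y_i^-\|}{2w_i}\|\Delta s_i\|^2.$$

Thus (8) and (9) give $\chi^2\le C\Gamma$ and $\|\Delta s_{S'}\|^2\le C\Gamma/\vartheta$. Insert these bounds into (13), apply Young's inequality, and use $r_-^2=r^2+\Gamma$. We obtain

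$$\Delta\mathcal L\le-\tfrac12r^2+C_0M^2(1+1/\vartheta)\,\Gamma, \tag{14}$$

where $C_0\ge1$ is independent of $M$ and $\vartheta$.

For (12), take $Z'=Z$, $M=1$ and $\vartheta=\theta/8$. This is allowed if $\bar r$ is small, since $\|y_i^-\|\ge\|K_iu^-\|-r_-$.

For (11), let $M_0=1$ and $M_{j+1}=64C_0M_j^2/\theta$. One of the $|\mathcal I|+1$ disjoint intervals

$$(M_jr_-,\,M_{j+1}r_-],\qquad 0\le j\le|\mathcal I|,$$

contains none of the numbers $\|y_i^-\|$, $i\in\mathcal I$. For this $j$, take $M=M_j$, $\vartheta=M_{j+1}r_-$ and $Z'=\{i\in\mathcal I:\|y_i^-\|\le M_jr_-\}$. If $\bar r$ is small, Lemma 3.4 applies and the coefficient of $\Gamma$ in (14) is

$$C_0M_j^2+\frac{\theta}{64r_-}\le\frac{\theta}{32r_-}.$$

Since $\Gamma\le2r_-(r_--r)$, this proves (11). ∎

**Lemma 3.6.** *For every $\varepsilon\in(0,1)$ there is $m_\varepsilon$ such that every loop satisfying (9), of length $T=m_k\ge m_\varepsilon$, obeys*

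$$\mathcal L_T+\varepsilon^{-1}r_T^2\le J_k(x)+\varepsilon\,(r_1+\|u_0-x\|)^2\qquad(x\in V). \tag{15}$$

*Proof.* Put $E=r_1+\|u_0-x\|$. Let $N\ge2$ be an integer to be chosen, and set $r_*=\min\{\bar r,\theta/(4N)\}$. We assume $T\ge N$.

Suppose first that $r_1\le r_*$. We claim that

$$\mathcal L_T\le\mathcal L_j+\Lambda r_j^2-\tfrac14\sum_{j<\ell\le T}r_\ell^2\qquad(1\le j\le N). \tag{16}$$

By (9), $\|K_iu_j\|\ge\theta/2$ on $S$. If $\|K_iu_\ell\|\ge\theta/4$ on $S$ for all $j\le\ell\le T$, then (16) follows by summing (12). Otherwise, let $\ell^*$ be the first index at which this fails. Then

$$\sum_{j<\ell\le\ell^*}r_\ell^2\ge r_{\ell^*}\sum_{j<\ell\le\ell^*}r_\ell\ge\tfrac\theta4r_{\ell^*}.$$

Sum (12) up to $\ell^*$ and (11) afterwards. The additional error is at most $\theta r_{\ell^*}/16$, which is at most a quarter of the sum on the left. This proves (16).

Let $Q=\sum_{\ell=1}^Tr_\ell^2$. With $j=1$, (10) and (16) give

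$$\mathcal L_T\le J_k(x)+(\Lambda+2)E^2-Q/4.$$

If $Q\ge8(\Lambda+2)E^2$, then $\mathcal L_T\le J_k(x)-Nr_T^2/8$, and (15) holds for $N\ge8/\varepsilon$.

If instead $Q<8(\Lambda+2)E^2$, choose $j\le N$ minimizing $jr_j^2$. Since $\sum_{\ell\le N}1/\ell\ge\log N$, we have $jr_j^2\le Q/\log N$. Also $\|u_j-x\|\le E+\sqrt{jQ}$ and $r_T\le r_j$. Hence (10) and (16) give

$$\begin{aligned}\mathcal L_T+\varepsilon^{-1}r_T^2&\le J_k(x)+r_j\big(E+\sqrt{jQ}\big)+(\Lambda+\varepsilon^{-1})r_j^2\\&\le J_k(x)+CE^2\Big(\frac1{\sqrt{\log N}}+\frac1{\varepsilon\log N}\Big).\end{aligned}$$

Fix $N$ so large that (15) follows in both cases.

It remains to treat $r_1>r_*$. By Lemma 3.3, we can choose $m_\varepsilon\ge N$ so that $D_Ur_T+\varepsilon^{-1}r_T^2\le\varepsilon r_*^2$. Then (10) gives (15). ∎

*Proof of Theorem 3.1.* A superscript $(k)$ on $y,s,d,g,r$ refers to the last step of loop $k-1$, which produces $u^{(k)}$. All assertions below are for large $k$.

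**Step 1: descent.** Take $m_0$ so large that $r^{(k)}\le\varepsilon_*$ and $(H+1)r^{(k)}\le\theta/4$. Let $x^{(k)}\in V$ be given by Lemma 3.4 with $Z'=Z$, so that $\|x^{(k)}-u^{(k)}\|\le Hr^{(k)}$. For $i\in S$, the vectors $K_ix^{(k)}$ and $y_i^{(k)}$ have norms at least $\theta/2$, and their distance is at most $(H+1)r^{(k)}$. Their directions therefore differ by at most $Cr^{(k)}$.

Omitting the superscript $(k)$ for a moment, and writing $w=w^{(k-1)}$, we have

$$J_{k-1}(x)-\mathcal L(x,s)=\sum_{i\in S}\frac{w_i\|K_ix\|}2\left\|\frac{K_ix}{\|K_ix\|}-\frac{y_i}{\|y_i\|}\right\|^2\le Cr^2.$$

Since $g$ is normal to $U$ at both $u$ and $x$, we also have $\mathcal L(x,s)-\mathcal L(u,s)=-\langle d,x-u\rangle\le Hr^2$. Thus

$$J_{k-1}(x^{(k)})\le\mathcal L(u^{(k)},s^{(k)})+C(r^{(k)})^2. \tag{17}$$

Put $\tau^{(k)}=(\|K_ix^{(k)}\|)_{i\in S}$, $h_k=\|\tau^{(k)}-\tau^{(k-1)}\|$ and $F_k=F(x^{(k)})$. For $i\in S$, the numbers $\tau_i^{(k)}$ and $t_i^{(k)}$ lie in a fixed compact subinterval of $(0,\infty)$. There $\phi_i$ is strongly concave and $\phi_i'$ is Lipschitz. In particular,

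$$|w_i^{(k)}-\phi_i'(\tau_i^{(k)})|\le C(r^{(k)}+\eta^{(k)})\qquad(i\in S). \tag{18}$$

Strong concavity, (18) and Young's inequality give a constant $c>0$ such that

$$F_{k+1}-F_k\le J_k(x^{(k+1)})-J_k(x^{(k)})-ch_{k+1}^2+C(r^{(k)}+\eta^{(k)})^2. \tag{19}$$

Next we bound the first residual $r_1$ of loop $k$. Across the reweighting, (5) gives $\langle\Delta s_i,\Delta y_i\rangle\ge-|\Delta w_i|\,\|\Delta y_i\|$. Moreover, $\Delta y_Z=0$ and $\|\Delta y\|\le2r_1+r^{(k)}$. Hence (8) and (18) imply

$$r_1\le C\big(r^{(k)}+\|w_S^{(k)}-w_S^{(k-1)}\|\big)\le C\big(h_k+r^{(k)}+r^{(k-1)}+\eta^{(k-1)}\big). \tag{20}$$

Apply (15) with $x=x^{(k)}$, and combine it with (17), (19) and (20). This gives

$$\begin{aligned}&F_{k+1}+ch_{k+1}^2+(\varepsilon^{-1}-C_1)(r^{(k+1)})^2\\&\qquad\le F_k+C_1\varepsilon h_k^2+C_1\big[(r^{(k)})^2+(r^{(k-1)})^2+(\eta^{(k-1)})^2\big],\end{aligned} \tag{21}$$

where $c$ and $C_1$ are independent of $\varepsilon$. Choose $\varepsilon$ with $C_1\varepsilon\le c/2$ and $\varepsilon^{-1}\ge3C_1+c$, and require $m_0\ge m_\varepsilon$. This completes the choice of $m_0$. From here on, constants may depend on the run.

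Put $G_k^2=h_k^2+(r^{(k)})^2+(\eta^{(k)})^2$ and $\Sigma_k=\sum_{j\ge k}G_j^2$. Summation of (21) shows that $\Sigma_k<\infty$ and that $F_k$ converges to some $F^*$. Since $\eta^{(k)}$ is geometric, it also gives

$$\Sigma_{k-1}\le C\big(|F_k-F^*|+G_k^2+G_{k-1}^2\big). \tag{22}$$

**Step 2: stationarity.** Let $\hat s^{(k)}$ equal $s^{(k)}$ outside $S$, and put $\hat s_i^{(k)}=\phi_i'(\tau_i^{(k)})K_ix^{(k)}/\tau_i^{(k)}$ on $S$. By (18) and the estimate of directions in Step 1, $\|\hat s^{(k)}-s^{(k)}\|\le C(G_k+G_{k-1})$. The triple $(x^{(k)},\hat s^{(k)},g^{(k)})$ satisfies the hypotheses of Lemma 2.1. Since $K^Ts^{(k)}+g^{(k)}=-d^{(k)}$,

$$\|K^T\hat s^{(k)}+g^{(k)}\|\le C(G_k+G_{k-1})\to0. \tag{23}$$

The sequences $\{u^{(k)}\}$ and $\{x^{(k)}\}$ have the same accumulation points. Let $u^*$ be one. Then $K_Zu^*=0$ and $K_iu^*\ne0$ on $S$. The triples are bounded by Lemma 3.2, so a subsequence converges to a triple $(u^*,s^*,g^*)$. It satisfies the hypotheses of Lemma 2.1, and $K^Ts^*+g^*=0$. Thus $u^*$ is stationary. By uniform continuity of $F$ on $U$, also $F(u^{(k)})\to F^*$.

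**Step 3: summability.** We use [4, Theorem 3.1]. If $f$ is subanalytic, has closed domain and is continuous on it, then near each critical point $\bar x$ there are $\pi\in[0,1)$ and $C$ such that

$$|f(x)-f(\bar x)|^\pi\le C\operatorname{dist}(0,\partial f(x)),$$

where $\partial f$ is the limiting subdifferential.

Take $f=F+\iota_X$ with $X=\{x\in V:\|K_ix\|\ge\theta/4\text{ for }i\in S\}$. The regularizing terms indexed by $S$ are analytic near the compact set $X$, and those indexed by $Z$ vanish on $X$. So $f$ satisfies the assumptions. Regular subgradients of $F+\iota_U$ at points of $X$ are subgradients of $f$.

The accumulation points form a compact set of critical points with value $F^*$. A finite covering and (23) therefore give $\pi\in(\frac12,1)$ with $|F_k-F^*|^\pi\le C(G_k+G_{k-1})$. By (22),

$$\Sigma_{k-1}^{2\pi}\le C(\Sigma_{k-1}-\Sigma_{k+1}).$$

Convexity of $t\mapsto t^{1-2\pi}$ now shows that $\Sigma_{k+1}^{1-2\pi}-\Sigma_{k-1}^{1-2\pi}$ is bounded below by a positive constant. Hence $\Sigma_k=O(k^{-1/(2\pi-1)})$, and by the Cauchy–Schwarz inequality,

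$$\sum_{k\le j<2k}G_j=O(k^{-2\alpha}),\qquad 2\alpha=\frac{1-\pi}{2\pi-1}>0. \tag{24}$$

Summing over dyadic blocks gives $\sum_kG_k<\infty$. In particular, $\tau^{(k)}$ converges.

Let $u^*$ and $u'$ be accumulation points, and let $J_*$ be the limit of $J_k$. With $s^*$ from Step 2,

$$J_*(u')\ge\mathcal L(u',s^*)\ge\mathcal L(u^*,s^*)=J_*(u^*).$$

By symmetry, equality holds throughout. Thus $K_iu'$ and $K_iu^*$ have the same direction for $i\in S$. They also have the same norm, so $K_{\mathcal I}u'=K_{\mathcal I}u^*$. Hence $K_{\mathcal I}u^{(k)}$ converges. Together with (9) and $\|y_i^{(k)}\|\ge\theta/2$ on $S$, this proves (a).

Finally, Lemma 3.3 and (20) show that the path of $(u,\mu)$ in loop $k$ has length at most $m_kr_1\le Cm_k(G_k+G_{k-1})$. Under the assumption in (b), $m_k=O(k^\alpha)$. By (24), the total length of the loops from $k$ onwards is $O(k^{-\alpha})$. This proves (b). ∎

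**Remark 3.7.** The proof also covers the exact algorithm of [9], with any choice of minimizers. Run LADMM for the weights $w^{(k)}$ from zero multipliers. By Lemmas 3.2 and 3.3, an accumulation point gives a dual solution $s$ with $\|s\|\le B$. Every minimizer $u^{(k+1)}$ forms a saddle point with $s$. So the argument applies with $y=Ku^{(k+1)}-a$, $d=e=0$ and $x^{(k+1)}=u^{(k+1)}$, and (15) holds without its error term. Hence the stationarity conclusion of [9, Theorem 3.1] holds without its nonvanishing assumption.

## 4. Failure of bounded inner loops

The number $m_0$ cannot be chosen independently of the problem, the parameters and the initial multipliers.

**Theorem 4.1.** *For every integer $m\ge1$ there are a two-pixel instance of (1) with $A=I$, admissible parameters and starting values with the following property. For every schedule with $m_k\le m$, Algorithm 1 has a non-stationary accumulation point.*

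*Proof.* Let $h>0$ be small, depending on $m$. Take $U=[0,1]^2$, $\nabla u=u_1-u_2$ and

$$q_1=\tfrac12,\quad c_1=2h,\quad c_2=0,\quad b=(1-h,h),\quad\rho=1,\quad\beta=\tfrac14,\quad\delta=h^2,\quad\eta^{(0)}=h^2.$$

Then (2) holds. The gradient block is $K_1u=(u_1-u_2)/2$, the data rows form the matrix $hI$, and $\omega=1/h$. The iteration preserves states of the form

$$u=b+hx\,(1,-1),\qquad\mu_{\mathcal D}=(-1-h+hz)\,(1,-1),$$

with scalars $x\le1$ and $z$. Start from $(x,z)=(1,0)$ and $\mu_1=0$. Let $\hat x$ be the value of $x$ at the latest reweighting.

Define

$$\mathsf B=\begin{pmatrix}1&-1\\1&0\end{pmatrix},\qquad P=\frac{4\pi}{\sqrt3},\qquad M=2+3\max_{0\le t\le P}\|e^{t\mathsf B}\|.$$

The eigenvalues of $\mathsf B$ are $(1\pm i\sqrt3)/2$, so $e^{P\mathsf B}=e^{P/2}I$. The constants in the $O$-terms below depend only on $m$ and $M$.

As long as $|x|,|z|\le M$, the gradient weight is

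$$w_1=2h\big(1-2h+2h\hat x+\eta^{(k)}\big)^{-1/2}=2h\big(1+h-h\hat x+O(h^2)\big).$$

By induction, $\mu_1=O(h)$. Thus in (4) we have $y_1>0$, $s_1=w_1$ and $y_{\mathcal D}=0$. Substitution gives the next state:

$$x^+=\min\{1,\ x+h(\hat x-z)+O(h^2)\},\qquad z^+=z+hx^+.$$

Each step changes $x$ by $O(h)$, and $m_k\le m$, so $\hat x=x+O(h)$. Therefore

$$x^+=\min\{1,\ x+h(x-z)+O(h^2)\},\qquad z^+=z+hx+O(h^2). \tag{25}$$

We claim that from a state $(1,z)$ with $-M\le z\le2$, the iteration reaches another such state without leaving $[-M,M]^2$. If $z\le0$, the next state is $(1,z+h)$.

Suppose $0<z\le2$. Until the minimum in (25) next equals $1$, the iteration is an Euler scheme for the linear system with matrix $\mathsf B$, with local error $O(h^2)$. By Gronwall's inequality, it stays within $O(h)$ of $e^{t\mathsf B}(1,z)^T$ up to time $P$, and hence well inside $[-M,M]^2$. At time $P$, the first component of this solution is $e^{P/2}>1$. So the minimum must equal $1$ within $\lceil P/h\rceil$ steps. At that step, (25) and $x\le1$ give $z\le x+O(h)$, whence $z^+\le2$. This proves the claim.

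Thus $x=1$ infinitely often, and infinitely many outer iterates have $x\ge1-O(h)\ge\frac12$. Some accumulation point therefore has $x\in[\frac12,1]$. Moving from it towards $b$ decreases both terms of (1) at a linear rate, so it is not stationary. ∎

Theorems 3.1 and 4.1 together give the following characterization.

**Corollary 4.2.** *A nondecreasing schedule $\{m_k\}$ makes all accumulation points of Algorithm 1 stationary, for every problem (1), all admissible parameters and all starting values, if and only if $m_k\to\infty$.*

## 5. Conclusions

For any admissible LADMM parameters, warm-started IR$\ell_1$ for NCTV$\ell_1$ has only stationary accumulation points once its inner loops exceed a finite, problem-dependent length. Flat and affine regions are allowed. If the loop lengths are also subpolynomial, the whole sequence converges. Among nondecreasing schedules, exactly the unbounded ones guarantee stationarity in all cases.

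The proof gives no practical estimate of $m_0$, and the example chooses its parameters according to $m$. The results therefore neither certify nor refute the limit of 20 steps in the experiments of [9]. They also do not assert that the stationary limit is a local minimizer.
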